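\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,bm}

\newtheorem{exam}{Example}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{condi}{Condition}
\newtheorem{rema}{Remark}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Vp}{\mathcal{V}_\mathrm{p}}
\newcommand{\Ip}{\mathcal{I}_\mathrm{p}}
\newcommand{\Lp}{\mathcal{L}_\mathrm{p}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\An}{\mathrm{An}}

\begin{document}
\title{A Short Proof of Normalization and Conjugacy for the Distribution on Full Rooted Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Full rooted trees index statistical models in data compression, image processing, and machine learning. Nakahara, Saito, Kamatsuka, and Matsushima showed that a product of node parameters defines a probability distribution on such trees, and that this distribution is a conjugate prior for every likelihood that factorizes over the nodes. Their proofs rest on a recursive decomposition of the sum over all subtrees. In this paper, we prove both results without that decomposition. The total mass is affine in each parameter, so it suffices to evaluate it when all parameters are 0 or 1, and then only one tree contributes. The posterior formula follows by pruning a single tree, and the marginal likelihood is obtained as a by-product. The argument allows zero and negative node factors and any finite base tree.
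\end{abstract}

\section{Introduction}\label{introduction}
\subsection{Objective of this study}
In this paper, we simplify the proof of the main result of Nakahara et al.\ \cite{NSKM}. That result has two parts. The first is \emph{normalization}: their product formula sums to one over the full rooted subtrees of a base tree \cite[Theorem 1]{NSKM}. The second is \emph{conjugacy}: if the likelihood factorizes over the nodes, the posterior is given by the same formula with explicitly updated parameters \cite[Theorem 7]{NSKM}.\footnote{Statement numbers in \cite{NSKM} refer to the arXiv version.}

In \cite{NSKM}, both parts are deduced from a sum-product lemma \cite[Lemma 1]{NSKM}. Its proof attaches a family of subtrees to every node, identifies the nontrivial members of each family with a Cartesian product of smaller families, and factorizes the sums recursively.

We show that this lemma is unnecessary. Two observations replace it.
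\begin{enumerate}
\item A sum that is affine in each parameter is determined by its values at binary parameters. There, our sum has only one nonzero term.
\item Deleting the children of a deepest inner node takes exactly one posterior parameter out of a suitable product.
\end{enumerate}
The first gives normalization. The second shows that the joint probability is a constant times the product formula, and normalization then identifies the constant. No outside result is used.

\subsection{Previous studies}
In text compression, sums over all context trees are computed recursively by context tree weighting \cite{CTW} and by the Bayes code of \cite{CT_th}. In machine learning, a recursion of the same kind sums over the prunings of a decision tree \cite{HS}. The authors of \cite{NSKM} freed the theory from any particular data model. They later extended it to trees that need not be full, again through a sum-product lemma \cite{rooted}.

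Three later studies are the closest to ours. Papageorgiou and Kontoyiannis \cite[Propositions 3.1 and 3.2]{PK} represented the prior with a common parameter, and its posterior under the context tree likelihood, as branching processes. This gives another proof of normalization. Their induction adds one group of siblings at a time, and our pruning is the same step taken backward. Saito et al.\ \cite[Appendix F]{Saito} gave a compact proof of the posterior formula for strictly positive factors, quoting \cite{NSKM} for the normalizing constant. Paulichen and Freguglia \cite[Sections 3.4 and 4]{PF} derived conjugacy from nonnegative leaf weights, which they convert into branching probabilities by sums over subtrees. We compare these proofs with ours in Section \ref{discussion}.

Our tools are classical. That a multi-affine polynomial is determined by its binary values is a basic fact about Boolean functions (see, e.g., \cite{ODonnell}). The parameter update is an instance of the renormalization of weighted context-free grammars \cite{Chi, AMP}. Our contribution is the shorter route to the theorems of \cite{NSKM}.

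\subsection{Organization of this paper}
Section \ref{sec-notations} fixes the notations. Section \ref{sec-definition} defines the distribution and proves normalization. Section \ref{sec-properties} states conjugacy and some further properties, which are proved in the Appendix. Sections \ref{discussion} and \ref{sec-conclusion} contain the discussion and the conclusion. The whole proof of the main result consists of Lemma \ref{binary} and Appendix \ref{proof-posterior}.

\section{Notations used for full rooted trees}\label{sec-notations}

Let the base tree $\tau_\mathrm{p}$ be any finite tree with root $v_\lambda$; in \cite{NSKM}, it is a perfect $k$-ary tree. We write $\Vp$, $\Ip$, and $\Lp$ for its sets of nodes, inner nodes, and leaves. The children of $v$ in $\tau_\mathrm{p}$ form the set $\Ch(v)$, and its ancestors, excluding $v$, form the set $\An(v)$.

A \emph{full rooted subtree} $\tau$ is given by a set $\cV_\tau \subseteq \Vp$ that contains $v_\lambda$ and, for each $v \in \cV_\tau$, contains $\An(v)$ and either all or none of $\Ch(v)$. The nodes of $\tau$ that have children in $\tau$ form $\cI_\tau$, and its other nodes form $\cL_\tau$. We write $\cT$ for the set of these subtrees and $I\{\cdot\}$ for the indicator function. An empty product equals 1.

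\section{Definition and normalization of the distribution}\label{sec-definition}

In this section, we recall the product formula of \cite{NSKM} and show that it sums to one. We allow real parameters, because the likelihood factors in Section \ref{sec-properties} may be negative.

\begin{defi}
A \emph{parameter vector} is a vector $\bm\alpha = (\alpha_v)_{v \in \Vp}$ of real numbers with $\alpha_v = 0$ on $\Lp$. For $\tau \in \cT$, let
\begin{align}
p_{\bm\alpha}(\tau) \coloneqq \prod_{v \in \cI_\tau} \alpha_v \prod_{v \in \cL_\tau} (1-\alpha_v). \label{def}
\end{align}
A parameter vector is \emph{binary} if all its entries are 0 or 1. A polynomial in $(\alpha_v)_{v \in \Ip}$ is \emph{multi-affine} if it has degree at most one in each variable.
\end{defi}

\begin{theo}\label{sum1}
For every parameter vector $\bm\alpha$, we have $\sum_{\tau \in \cT} p_{\bm\alpha}(\tau) = 1$. In particular, $p_{\bm\alpha}$ is a probability distribution when all $\alpha_v$ lie in $[0,1]$.
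\end{theo}

\begin{exam}\label{small}
Take the perfect binary tree of depth 2. Let $a$ be the parameter of the root, and let $s$ and $t$ be those of its children $v_0$ and $v_1$. The five values of (\ref{def}) are
\begin{align*}
1-a,\quad a(1-s)(1-t),\quad as(1-t),\quad a(1-s)t,\quad ast.
\end{align*}
At each point of $\{0,1\}^3$, one of them is 1 and the others are 0. Their sum is multi-affine, so it equals 1 everywhere.
\end{exam}

The general proof is the same. We state it with an arbitrary function $f$, which costs nothing and also yields expectations.

\begin{lemm}\label{binary}
(i) For each binary parameter vector $\bm b$, there is a tree $\tau_{\bm b} \in \cT$ such that $p_{\bm b}(\tau) = I\{\tau = \tau_{\bm b}\}$.

(ii) Let $f: \cT \to \mathbb{R}$. If $R$ is multi-affine and $R(\bm b) = f(\tau_{\bm b})$ for all binary $\bm b$, then for every parameter vector $\bm\alpha$,
\begin{align}
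\sum_{\tau \in \cT} f(\tau)\, p_{\bm\alpha}(\tau) = R(\bm\alpha). \label{interpolation}
\end{align}
\end{lemm}

\textit{Proof:} (i) The value $p_{\bm b}(\tau)$ is 1 if
\begin{align}
b_v = 1 \text{ on } \cI_\tau \quad \text{and} \quad b_v = 0 \text{ on } \cL_\tau, \label{agree}
\end{align}
and is 0 otherwise. A node of $\tau$ has all its ancestors in $\cI_\tau$, whereas the path from the root to any other node leaves $\tau$ at a node of $\cL_\tau$. Hence, (\ref{agree}) forces
\begin{align}
\cV_\tau = \{ v \in \Vp \mid b_u = 1 \text{ for all } u \in \An(v) \}. \label{tau_b}
\end{align}
Conversely, this set contains the root and the ancestors of its members, and a child of a member $v$ belongs to it exactly when $b_v = 1$. Since $b_v = 0$ on $\Lp$, it defines a tree $\tau_{\bm b} \in \cT$ satisfying (\ref{agree}).

(ii) The difference $D$ of the two sides of (\ref{interpolation}) is multi-affine, and by (i) it vanishes at every binary vector. Applying $D = (1-\alpha_v)\, D|_{\alpha_v = 0} + \alpha_v\, D|_{\alpha_v = 1}$ to each $v \in \Ip$ in turn gives $D = 0$. \hfill $\blacksquare$

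Theorem \ref{sum1} is the case $f = 1$ and $R = 1$.

\begin{rema}\label{coins}
For parameters in $[0,1]$, Lemma \ref{binary} has a familiar reading: if the $b_v$ are independent coins with means $\alpha_v$, then $\tau_{\bm b}$ has the distribution $p_{\bm\alpha}$. This is the branching process of \cite{PK}, with node-dependent parameters and all the coins tossed in advance.
\end{rema}

\section{Properties of the distribution}\label{sec-properties}

From now on, all $\alpha_v$ lie in $[0,1]$, and $T$ is a random tree with distribution $p_{\bm\alpha}$. We begin with conjugacy, which depends on none of the other properties.

\subsection{$p_{\bm\alpha}(\tau)$ as conjugate prior}

Fix an observation $x$ with likelihood $p(x|\tau)$, and let $p(x) \coloneqq \sum_{\tau \in \cT} p(x|\tau)\, p_{\bm\alpha}(\tau)$. The following is \cite[Condition 3]{NSKM}.

\begin{condi}\label{likelihood}
There are real numbers $g_v = g(x,v)$ and $h_v = h(x,v)$, $v \in \Vp$, such that for all $\tau \in \cT$,
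\begin{align}
p(x|\tau) = \prod_{v \in \cI_\tau} g_v \prod_{v \in \cL_\tau} h_v.
\end{align}
\end{condi}

\begin{theo}\label{posterior}
Assume Condition \ref{likelihood}, and let
\begin{align}
q_v \coloneqq
\begin{cases}
h_v, & v \in \Lp,\\
(1-\alpha_v) h_v + \alpha_v g_v \prod_{c \in \Ch(v)} q_c, & v \in \Ip.
\end{cases}\label{q}
\end{align}
Let $\bm\beta$ be any parameter vector such that
\begin{align}
\beta_v q_v = \alpha_v g_v \prod_{c \in \Ch(v)} q_c, \qquad v \in \Ip. \label{beta}
\end{align}
Then $p(x) = q_{v_\lambda}$, and for all $\tau \in \cT$,
\begin{align}
p(x|\tau)\, p_{\bm\alpha}(\tau) = q_{v_\lambda}\, p_{\bm\beta}(\tau). \label{joint}
\end{align}
Consequently, $p(\tau|x) = p_{\bm\beta}(\tau)$ whenever $p(x) > 0$.
\end{theo}

In \cite{NSKM}, $q_v$ is written $q(x|v)$, and the posterior parameter $\alpha_{v|x}$ of $v \in \Ip$ is the right-hand side of (\ref{beta}) divided by $q_v$. Whenever these quotients are defined, $\beta_v = \alpha_{v|x}$ solves (\ref{beta}). Therefore, Theorem \ref{posterior} contains \cite[Theorem 7]{NSKM} in full.

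\begin{exam}
The following calculation is the core of the proof. In Example \ref{small}, let $\cI_\tau = \{v_\lambda, v_0\}$, and let $v_{00}$ and $v_{01}$ be the children of $v_0$. Using (\ref{beta}) twice, we obtain
\begin{align*}
&\alpha_{v_\lambda} g_{v_\lambda} \left( \alpha_{v_0} g_{v_0} q_{v_{00}} q_{v_{01}} \right) q_{v_1} \\
&\qquad = \beta_{v_0} \left( \alpha_{v_\lambda} g_{v_\lambda} q_{v_0} q_{v_1} \right)
= \beta_{v_0} \beta_{v_\lambda} q_{v_\lambda}.
\end{align*}
\end{exam}

\begin{rema}\label{zeros}
Conjugacy also holds when some quotient is undefined. Since $p(x|\tau) \geq 0$, Condition \ref{likelihood} remains true after $g_v$ and $h_v$ are replaced by their absolute values. With this choice, the right-hand side of (\ref{beta}) lies between 0 and $q_v$. Hence, (\ref{beta}) always has a solution $\beta_v \in [0,1]$, which is arbitrary if $q_v = 0$.
\end{rema}

\subsection{Probability of events on nodes}

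Lemma \ref{binary} also gives \cite[Theorem 2]{NSKM} directly.

\begin{theo}\label{nodes}
For $v \in \Vp$, let $A_v \coloneqq \prod_{u \in \An(v)} \alpha_u$. The events $v \in \cV_T$, $v \in \cI_T$, and $v \in \cL_T$ have probabilities $A_v$, $\alpha_v A_v$, and $(1-\alpha_v) A_v$, respectively.
\end{theo}

\subsection{Expectation}

The two recursions of \cite[Theorems 4 and 5]{NSKM} now have a common proof.

\begin{theo}\label{expectation}
Let $g_v$ and $h_v$, $v \in \Vp$, be any real numbers. Put $\phi_v \coloneqq \xi_v \coloneqq h_v$ on $\Lp$, and for $v \in \Ip$, put
\begin{align}
\phi_v &\coloneqq (1-\alpha_v) h_v + \alpha_v g_v \prod_{c \in \Ch(v)} \phi_c, \label{phi}\\
\xi_v &\coloneqq (1-\alpha_v) h_v + \alpha_v \Bigl( g_v + \sum_{c \in \Ch(v)} \xi_c \Bigr). \label{xi}
\end{align}
Then,
\begin{align}
\mathbb{E} \Bigl[ \prod_{v \in \cI_T} g_v \prod_{v \in \cL_T} h_v \Bigr] &= \phi_{v_\lambda}, \label{e-prod}\\
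\mathbb{E} \Bigl[ \sum_{v \in \cI_T} g_v + \sum_{v \in \cL_T} h_v \Bigr] &= \xi_{v_\lambda}. \label{e-sum}
\end{align}
\end{theo}

\begin{rema}
The sum-product lemma \cite[Lemma 1]{NSKM} becomes a consequence. Given real functions $G$ and $H$ on $\Vp$, take $\alpha_v = 1/2$, $g_v = 2G(v)$, and $h_v = 2H(v)$ on $\Ip$, and $h_v = H(v)$ on $\Lp$. Then (\ref{phi}) reads $\phi_v = H(v) + G(v) \prod_{c \in \Ch(v)} \phi_c$, and (\ref{e-prod}) reads $\sum_{\tau \in \cT} \prod_{v \in \cI_\tau} G(v) \prod_{v \in \cL_\tau} H(v) = \phi_{v_\lambda}$.
\end{rema}

\section{Discussion}\label{discussion}

In this section, we describe which steps of the previous proofs have been removed.

First, the marginal likelihood needs no separate calculation. In \cite{NSKM}, \cite{Saito}, and \cite{PF}, the normalizing constant of the posterior is supplied by the sum-product recursion, so a complete proof along those lines includes a proof of that recursion. Here, $q_v$ is only the number defined by (\ref{q}) and is never interpreted as a sum over subtrees. The equality $p(x) = q_{v_\lambda}$ follows by summing (\ref{joint}). This is a real saving because Theorem \ref{sum1} is itself proved without the recursion.

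Second, the proof of (\ref{joint}) involves no division. The proof in \cite{NSKM} transforms three products of quotients separately and then cancels the $q_v$. It divides by $q_v = h_v$ even for $v \in \Lp$, where the statement permits $h_v = 0$. The lemma in \cite{Saito} uses the same cancellation and assumes strictly positive factors. Our proof repeats the single substitution (\ref{beta}), so zero and negative factors need no extra case.

Third, no tree-growing process has to be constructed and analyzed. The proof of \cite[Proposition 3.1]{PK} finds the law of such a process by an induction with two cases, according to whether the new leaves have maximal depth. For normalization alone, our gain over this argument is modest, as Remark \ref{coins} indicates. However, the algebraic form covers real parameters, which Theorem \ref{posterior} uses when factors are negative. It also reduces each formula in Theorems \ref{nodes} and \ref{expectation} to a check on one deterministic tree.

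\section{Conclusion}\label{sec-conclusion}

We proved the normalization and the conjugacy of the distribution on full rooted subtrees by evaluating at binary parameters and by pruning one tree. Neither step decomposes the set of subtrees. The node probabilities, the expectation formulas, and the sum-product lemma follow from the same evaluation.

\appendices
\section{}

\subsection{Proof of Theorem \ref{posterior}}\label{proof-posterior}

Every node satisfies $(1-\alpha_v) h_v = (1-\beta_v) q_v$: on $\Ip$, subtract (\ref{beta}) from (\ref{q}); on $\Lp$, both sides are $h_v$. Hence,
\begin{align}
p(x|\tau)\, p_{\bm\alpha}(\tau) = W(\tau) \prod_{v \in \cL_\tau} (1-\beta_v), \label{leaves}
\end{align}
where
\begin{align}
W(\tau) \coloneqq \prod_{v \in \cI_\tau} \alpha_v g_v \prod_{v \in \cL_\tau} q_v.
\end{align}

If $v$ is a deepest inner node of $\tau$, its children are leaves of $\tau$. Deleting them gives a tree $\tau' \in \cT$ with $\cI_{\tau'} = \cI_\tau \setminus \{v\}$. In $W$, this replaces the factor $\alpha_v g_v \prod_{c \in \Ch(v)} q_c$ by $q_v$, so (\ref{beta}) gives $W(\tau) = \beta_v W(\tau')$. Repeating this until only the root remains, we obtain
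\begin{align}
W(\tau) = q_{v_\lambda} \prod_{v \in \cI_\tau} \beta_v.
\end{align}
Together with (\ref{leaves}), this is (\ref{joint}). Summing (\ref{joint}) over $\tau$ and applying Theorem \ref{sum1} to $\bm\beta$ gives $p(x) = q_{v_\lambda}$. The last assertion is then Bayes' rule. \hfill $\blacksquare$

\subsection{Proof of Theorem \ref{nodes}}

The three expressions are multi-affine. By (\ref{agree}) and (\ref{tau_b}), their values at a binary $\bm b$ are the indicators of $v \in \cV_{\tau_{\bm b}}$, $v \in \cI_{\tau_{\bm b}}$, and $v \in \cL_{\tau_{\bm b}}$. Apply Lemma \ref{binary}(ii). \hfill $\blacksquare$

\subsection{Proof of Theorem \ref{expectation}}

The polynomials $\phi_v$ and $\xi_v$ involve only the parameters of $v$ and its descendants. Thus, the factors of each product in (\ref{phi}) and (\ref{xi}) have disjoint sets of variables, and $\phi_v$ and $\xi_v$ are multi-affine by induction from the leaves.

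At a binary $\bm b$, (\ref{agree}) gives $\phi_v = \xi_v = h_v$ on $\cL_{\tau_{\bm b}}$, and
\begin{align*}
\phi_v = g_v \prod_{c \in \Ch(v)} \phi_c, \qquad \xi_v = g_v + \sum_{c \in \Ch(v)} \xi_c
\end{align*}
on $\cI_{\tau_{\bm b}}$. Expanding from the root visits each node of $\tau_{\bm b}$ once. Therefore, $\phi_{v_\lambda}$ and $\xi_{v_\lambda}$ equal the bracketed expressions in (\ref{e-prod}) and (\ref{e-sum}) at $T = \tau_{\bm b}$. Apply Lemma \ref{binary}(ii). \hfill $\blacksquare$

\end{document}
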